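\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ub}{\overline{u}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{The Least Dose of Insecticide under a Low Infection Cap in a Ross--Macdonald Model with Mosquito Population Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fumigation can hold the proportion of infected humans below a cap. We ask how little insecticide suffices in the long run, and whether varying the rate in time saves any. In our Ross--Macdonald model, the maximal rate eliminates the disease but not the mosquitoes. Density dependence acts either on adult deaths, with an incubation period made of a fixed delay and any number of exponential stages, or on emergence, with an affine or strongly convex law and no incubation. Let $\lambda(u)$ be the growth rate of the infection under a constant rate~$u$. If the convex envelope of~$\lambda$ vanishes before $\lambda$ does, we prove that, for all low enough caps, the least mean dose is exactly the zero of the envelope. It is independent of the cap and smaller than every viable constant rate. For every cap we give two-sided bounds, which coincide when a cap-dependent version of~$\lambda$ is convex. With regulation through deaths, constant fumigation is optimal for all parameters and caps if and only if per capita mosquito growth is convex in the logarithm of density. With logistic emergence, it is optimal for all caps if and only if the intrinsic growth rate of the mosquitoes is at least the human recovery rate plus~$\lambda(0)$. The main tool is an inequality for transmission cycles of any length: a time-varying transmission coefficient cannot bring the growth rate below the time average of the frozen growth rates.
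\end{abstract}

\tableofcontents

\section{Introduction}

We study the amount of insecticide needed to keep a vector-borne infection below a prescribed level forever. A health authority may fumigate steadily, or alternate intense campaigns with pauses. We want to know which is cheaper, and what the best schedule costs.

De Lara and Sep\'ulveda Salcedo~\cite{DS} treated the cap as a viability constraint~\cite{Aubin} and computed the viability kernel of the Ross--Macdonald model. Later work added uncertainty~\cite{SD}, sustainable thresholds~\cite{BGV} and barrier methods~\cite{EALS}. The approach of~\cite{DS} was put forward as an alternative to stationary strategies. Yet its whole kernel is obtained with the constant maximal rate, so any advantage of time dependence must lie in the quantity of insecticide used. Moreover, every mosquito killed in that model is replaced at once, so fumigation never lowers the density. Other studies optimize constant controls~\cite{ZCR}, compare a few calendars numerically~\cite{Rodrigues}, or choose the period of regular impulses~\cite{PD}.

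Results on fluctuating environments point in both directions. Fluctuating death rates increase the growth rate of a linear cooperative system, compared with their average~\cite{HSV}. On the other hand, Baca\"er~\cite{Bacaer} found that small oscillations of the vector density lower the reproduction number of the Ross--Macdonald model. Fumigation causes both kinds of fluctuation. Under slow switching, the growth rate tends to the average of the frozen growth rates; see Monmarch\'e, Schreiber and Strickler~\cite{MSS}. This limit is an upper bound for symmetric dispersal~\cite{Katriel}, whereas expansions and simulations in~\cite{MSS} suggest that it is a lower bound for a two-stage population with fluctuating births.

We prove that it is a lower bound for every cycle of exponential stages with a fixed delay, and for every continuous transmission coefficient that stays between two positive constants (Lemma~\ref{lem:cycle}). To our knowledge this inequality is new for general cycles. It reduces an optimization over all schedules to the convex envelope of a function of one variable. We then return to the nonlinear model, under either of the two forms of density dependence stated in \S\ref{sec:model}. When the envelope vanishes before the growth rate does, its zero is the exact least dose for all low enough caps. When the cap-dependent growth rate is convex, a constant rate is exactly optimal. In the remaining cases we obtain bounds that differ by at most a constant times the cap.

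Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:char} contains the proofs; the results are gathered in Theorem~\ref{th:main} and its two corollaries. The Appendix recalls comparison estimates and gives a numerical illustration.

\section{The viability problem}\label{sec:problem}

We first describe the model, then the two constraints, and finally the equilibria and the linear systems used for comparison.

\subsection{The Ross--Macdonald model with a varying mosquito population}\label{sec:model}

Let $N$ be the mosquito density, equal to~$1$ at the untreated equilibrium. Let $h$ be the proportion of infected humans and $m$ the proportion of infected mosquitoes, incubating or not. Incubation in the mosquito consists of $k\ge0$ exponential stages, of rates $\sigma_1,\dots,\sigma_k>0$, followed by a fixed delay $\tau\ge0$. Let $v_i$ be the proportion of mosquitoes that have completed $i$ stages, with $v_0=m$. The model is
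\begin{subequations}\label{eq:model}
\begin{align}
\dot N&=N\big(g(N)-u(t)\big),\label{eq:N}\\
\dot m&=A_m h(1-m)-\beta(N)m,\\
\dot v_i&=\sigma_i v_{i-1}-\big(\sigma_i+\beta(N)\big)v_i,\qquad i=1,\dots,k,\\
\dot h&=A_hN\,v_k(t-\tau)\,(1-h)-\gamma h .
\end{align}
\end{subequations}
The piecewise continuous control $u(t)\in[0,\ub]$ is the extra mortality due to fumigation. The constants $A_m,A_h>0$ are transmission coefficients, and $\gamma>0$ is the human recovery rate. The function $g$ is the per capita growth rate of the mosquitoes and $\beta$ is their per capita emergence rate. Deaths strike all mosquitoes alike, so only emergence dilutes the proportions. Dilution during the fixed delay is included in~$A_h$.

We assume that $g$ is $C^2$ on an interval $[N_{\min},1]$ with $N_{\min}>0$, and that
\[
g'<0,\qquad g(1)=0,\qquad g(N_{\min})=\ub .
\]
This interval is invariant, so fumigation cannot eradicate the mosquitoes. Throughout, one of the following two hypotheses holds.
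\begin{description}
\item[(A)] \emph{Regulation through adult deaths.} The rate $\beta>0$ is constant. The function $g$, the stages and the delay are arbitrary.
\item[(E)] \emph{Regulation through emergence.} We have $\beta=\delta+g$, where $\delta>0$ is the natural death rate. There is no incubation ($k=0$, $\tau=0$), and either $g$ is affine or $g''>0$.
\end{description}
Hypothesis (A) includes the mosquito demography of~\cite{CCH}. Hypothesis (E) includes logistic, Ricker and Beverton--Holt recruitment. The model of~\cite{DS} is the formal limit of (E) as $g$ becomes infinitely steep, for then $N=1$ and $\beta=\delta+u$.

\subsection{Capping prevalence with a limited mean dose}

Write $X=(h,m,v_1,\dots,v_k)$. A state consists of a density in $[N_{\min},1]$ and a continuous history of~$X$ on $[-\tau,0]$, with components in $[0,1]$. We only consider \emph{infected} states, that is, those with $h(0)>0$. The \emph{mean dose} of a control is
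\[
\langle u\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tu(t)\,dt .
\]
A control is \emph{viable} from a state, for the cap $H\in(0,1)$, if $h(t)\le H$ for all $t\ge0$.

\begin{definition}
The \emph{viability kernel} $\VV(H,U)$ is the set of infected states from which some control with $\langle u\rangle\le U$ is viable. The \emph{least dose} is
\[
\DD(H)=\inf\{U\mid \VV(H,U)\ne\emptyset\}.
\]
\end{definition}

Let $N_u=g^{-1}(u)$ be the equilibrium density under a constant rate~$u$, and put $\beta_u=\beta(N_u)$. Along a trajectory we set $\omega(t)=g(N(t))\in[0,\ub]$, so that $N=N_\omega$. By~\eqref{eq:N},
\begin{equation}\label{eq:omega}
\dot\omega=g'(N)N(\omega-u),\qquad \int_0^Tu\,dt=\int_0^T\omega\,dt+O(1).
\end{equation}
In particular, $\omega$ has a Lipschitz constant that does not depend on the control.

\subsection{Viable equilibria and frozen growth rates}

For $H\in[0,1)$ and a given trajectory $N(\cdot)$, consider the linear system
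\begin{equation}\tag{$S_H$}
\begin{aligned}
\dot m&=A_mh-\big(\beta(N)+A_mH\big)m,\\
\dot v_i&=\sigma_iv_{i-1}-\big(\sigma_i+\beta(N)\big)v_i,\\
\dot h&=A_h(1-H)N\,v_k(t-\tau)-\gamma h .
\end{aligned}
\end{equation}
When $N\equiv N_u$, it has a solution $e^{\lambda t}\xi$ where $\xi$ has positive components. The \emph{frozen growth rate} $\lambda=\lambda_H(u)$ is the largest real root of
\begin{equation}\label{eq:char}
(\lambda+\gamma)(\lambda+\beta_u+A_mH)\,e^{\lambda\tau}\prod_{i=1}^k(\lambda+\beta_u+\sigma_i)
=A_mA_h(1-H)N_u\prod_{i=1}^k\sigma_i .
\end{equation}
It is $C^1$ and strictly decreasing in both $u$ and~$H$. We assume throughout that
\begin{equation}\label{eq:standing}
\lambda_0(0)>0>\lambda_0(\ub):
\end{equation}
the disease spreads without fumigation and dies out under the maximal rate.

Under a constant rate~$u$, system~\eqref{eq:model} has an equilibrium with $h=H>0$ exactly when $\lambda_H(u)=0$. The untreated endemic level $h^*$ thus solves $\lambda_{h^*}(0)=0$. Caps $H\ge h^*$ require no fumigation, so we suppose $H<h^*$.

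Let $\check\lambda_H$ be the convex envelope of~$\lambda_H$, that is, the largest convex function below it on $[0,\ub]$. Both functions are positive at~$0$ and negative at~$\ub$, and each has exactly one zero. We define
\[
u_H=\text{the zero of }\lambda_H,\qquad d_H=\text{the zero of }\check\lambda_H ,
\]
so that $d_H\le u_H$. A supporting line of $\check\lambda_H$ at $d_H$ has the form
\begin{equation}\label{eq:line}
\ell(u)=-\theta\,(u-d_H),\qquad \theta>0,\qquad \ell\le\lambda_H .
\end{equation}

\begin{lemma}\label{lem:logistic}
Under (E) with $g(N)=r(1-N)$, the function $\lambda_H$ is convex if
\begin{equation}\label{eq:logistic}
A_mA_h(1-H)\le r\,(r+\delta-\gamma+A_mH),
\end{equation}
and strictly concave otherwise.
\end{lemma}

\begin{proof}
Put $K=A_mA_h(1-H)/r$ and $y(u)=u+\delta-\gamma+A_mH$. Solving~\eqref{eq:char} gives
\[
2\lambda_H(u)=-y(u)-2\gamma+\sqrt{\big(y(u)-2K\big)^2+4K\big(y(r)-K\big)} .
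\]
The radicand equals $y(u)^2+4KrN_u$, so it is positive on $[0,\ub]$. The square root is convex if $y(r)\ge K$, and strictly concave if $y(r)<K$.
\end{proof}

\subsubsection*{Monotonicity properties}

The equations for $X$ are cooperative, and their right-hand sides are nondecreasing in~$N$. The comparison principle of \S\ref{app:comp} therefore applies. A larger control and a smaller initial state give a smaller solution of~\eqref{eq:model}. The component $X$ is always a subsolution of~$(S_0)$, and it is a supersolution of~$(S_H)$ as long as $h\le H$.

It follows that $u_H$ is the least viable constant rate. Indeed, $u_H$ is viable from its own equilibrium. Under a constant $u<u_H$, we eventually have $N\ge N_{u'}$ for some $u'<u_H$, and then every positive supersolution of~$(S_H)$ is unbounded.

\section{Characterization of the least dose and of the viability kernel}\label{sec:char}

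The answer depends on the position of $\lambda_H$ relative to its envelope.
\begin{itemize}
\item For every cap, $\DD(H)$ lies between $d_H$ and $\min(u_H,d_0)$. Constant fumigation is therefore optimal when $d_H=u_H$ (\S\ref{sec:any}).
\item When $d_0<u_0$ and the cap is low, $\DD(H)=d_0$, and constant fumigation is not optimal (\S\ref{sec:low}).
\end{itemize}
Both statements rest on the estimate of \S\ref{sec:growth}.

\subsection{A lower bound on the growth of the infection}\label{sec:growth}

\begin{proposition}\label{prop:growth}
Let $H\in[0,1)$, and let $\ell$ be an affine function with $\ell\le\lambda_H$ on $[0,\ub]$. For every control and every nonnegative solution of~$(S_H)$ with $h(0)>0$, the inequality
\begin{equation}\label{eq:growth}
\liminf_{T\to\infty}\frac1T\Big(\log h(T)-\int_0^Tf(\omega(t))\,dt\Big)\ge0
\end{equation}
holds with $f=\ell$.

Suppose in addition that $\lambda_H$ is not convex and that $Z=\{u\mid\ell(u)=\lambda_H(u)\}$ is nonempty. For $\eta>0$, put $\rho(u)=\max\{0,\dist(u,Z)-\eta\}$. Then there is $c>0$, independent of the control and of the solution, such that~\eqref{eq:growth} holds with $f=\ell+c\rho$.
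\end{proposition}

The proof uses two lemmas. Lemma~\ref{lem:cycle} handles hypothesis (A), and Lemma~\ref{lem:planar} handles hypothesis (E).

\begin{lemma}\label{lem:cycle}
Let $n\ge2$, $\kappa_1,\dots,\kappa_n>0$ and $\tau\ge0$. Let $a(\cdot)$ be continuous, with values in a compact subset of $(0,\infty)$. Let $x$ be a positive solution of
\[
\dot x_1=a(t)\,x_n(t-\tau)-\kappa_1x_1,\qquad \dot x_j=x_{j-1}-\kappa_jx_j\quad(2\le j\le n).
\]
Define $\lambda(t)>-\min_j\kappa_j$ by $e^{\tau\lambda(t)}\prod_j(\lambda(t)+\kappa_j)=a(t)$. Then there is a constant $C$ such that
\[
\log x_n(T)\ge\int_0^T\lambda(t)\,dt-C\qquad\text{for all }T\ge0 .
\]
\end{lemma}

\begin{proof}
There are four steps.
\begin{enumerate}
\item \emph{We may assume that $\kappa_1\le\dots\le\kappa_n$.} If $\kappa_j>\kappa_{j+1}$, replace $x_j$ by $\tilde x_j=x_j+(\kappa_j-\kappa_{j+1})x_{j+1}>0$. With the convention $x_0=a(t)x_n(t-\tau)$, we find
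\[
\dot{\tilde x}_j=x_{j-1}-\kappa_{j+1}\tilde x_j,\qquad \dot x_{j+1}=\tilde x_j-\kappa_jx_{j+1}.
\]
The two rates are exchanged, while $x_n$ and $\lambda$ are unchanged. This is the reordering used for phase-type distributions~\cite{Cumani}.

\item \emph{Growth rates of the stages.} Put $r_j=\dot x_j/x_j$, so that $r_j+\kappa_j=x_{j-1}/x_j$. For $2\le j\le n$,
\begin{equation}\label{eq:rj}
\dot r_j=(r_j+\kappa_j)(r_{j-1}-r_j).
\end{equation}
If $\tau>0$, put also $r_{n+1}(t)=\tau^{-1}\int_{t-\tau}^tr_n$. If $\tau=0$, the index $n+1$ is omitted in what follows.

By Lemma~\ref{lem:harnack}(ii), each $r_j+\kappa_j$, $j\le n$, eventually stays in a compact subset of $(0,\infty)$. By~\eqref{eq:rj}, $\liminf r_j\ge\liminf r_{j-1}$, and $\liminf r_1>-\kappa_1$. So, after some time $t_0$, all the $r_j$ stay in a compact subset of $I=(-\kappa_1,\infty)$.

On $I$, define $\varphi_j(s)=\log(s+\kappa_j)$ for $j\le n$, $\varphi_{n+1}(s)=\tau s$, and $G=\sum_j\varphi_j$. Since $\prod_{j\le n}(r_j+\kappa_j)=a(t)x_n(t-\tau)/x_n(t)$, we have
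\begin{equation}\label{eq:product}
\sum_j\varphi_j(r_j)=\log a(t)=\sum_j\varphi_j(\lambda(t)).
\end{equation}

\item \emph{A pointwise inequality.} Let $F_j(s)=\int_0^s\varphi_j'/G'$, so that $\sum_jF_j(s)=s$. The function $1/G'$ is increasing and $\varphi_j'>0$. Hence, whether $r_j\ge\lambda$ or $r_j<\lambda$,
\[
F_j(r_j)-F_j(\lambda)=\int_\lambda^{r_j}\frac{\varphi_j'}{G'}\ \ge\ \frac{\varphi_j(r_j)-\varphi_j(\lambda)}{G'(\lambda)} .
\]
Summing over $j$ and using~\eqref{eq:product} gives $\lambda\le\sum_jF_j(r_j)$. With $E_j=\sum_{q\ge j}F_q$, summation by parts turns this into
\begin{equation}\label{eq:abel}
\lambda\le r_1+\sum_{j\ge2}\big(E_j(r_j)-E_j(r_{j-1})\big).
\end{equation}

\item \emph{The integral of each term of the sum is bounded above.} For $p<q$, the ratio $\varphi_q'/\varphi_p'$ equals $(s+\kappa_p)/(s+\kappa_q)$ or $\tau(s+\kappa_p)$. It is nondecreasing because the rates are sorted. Therefore $\sum_{p<j}\varphi_p'\big/\sum_{q\ge j}\varphi_q'$ is nonincreasing, so $E_j'$ is nondecreasing and $E_j$ is convex. For $2\le j\le n$, convexity and~\eqref{eq:rj} give
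\[
E_j(r_j)-E_j(r_{j-1})\le E_j'(r_j)(r_j-r_{j-1})=-\frac{E_j'(r_j)}{r_j+\kappa_j}\,\dot r_j .
\]
The right-hand side is the time derivative of a bounded function. For $j=n+1$, Jensen's inequality gives $E_{n+1}(r_{n+1}(t))\le\tau^{-1}\int_{t-\tau}^tE_{n+1}(r_n)$. Thus the integral of $E_{n+1}(r_{n+1})-E_{n+1}(r_n)$ over $[t_0+\tau,T]$ is also bounded above.
\end{enumerate}
Integrating~\eqref{eq:abel}, we obtain $\int_0^T\lambda\le\log x_1(T)+C$. The ratio $x_1/x_n$ is bounded by Lemma~\ref{lem:harnack}(ii), which ends the proof.
\end{proof}

Under (E), system $(S_H)$ reads $\frac{d}{dt}(m,h)^\top=M(N_\omega,\omega)(m,h)^\top$, where
\[
M(N,u)=\begin{pmatrix}-(\delta+u+A_mH)&A_m\\ A_h(1-H)N&-\gamma\end{pmatrix}.
\]
Let $\Lambda(N,u)$ be the Perron eigenvalue of this matrix, so that $\lambda_H(u)=\Lambda(N_u,u)$. The next lemma is an averaged form of a familiar feature of planar positive switched systems, whose stabilizability is decided by convex combinations of the matrices~\cite{BCV}.

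\begin{lemma}\label{lem:planar}
Assume (E). Let $(m,h)$ be a positive solution of $(S_H)$, and put $w=h/m$. Every sequence of times tending to infinity has a subsequence $(T_i)$ along which the empirical laws of $(w,\omega)$ on $[0,T_i]$ converge. Regard $(w,\omega)$ as a random pair with the limit law, and put $\hat N=\EE[N_\omega\mid w]$ and $\hat\omega=\EE[\omega\mid w]$. Then
\[
\lim_{i\to\infty}\frac{\log h(T_i)}{T_i}=\EE\,\Lambda(\hat N,\hat\omega).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:harnack}(ii), $w$ stays in a compact subset of $(0,\infty)$, which gives the subsequence. We have $\dot w=W(w,N_\omega,\omega)$, where
\[
W(w,N,u)=A_h(1-H)N-\gamma w-w\,(A_mw-\delta-u-A_mH).
\]
For continuous $\psi$, the integral $\int_0^T\psi(w)\dot w\,dt$ is bounded. Hence $\EE[\psi(w)W]=0$. As $W$ is affine in $(N,u)$, it follows that $W(w,\hat N,\hat\omega)=0$ almost surely.

This says that $(1,w)^\top$ is a positive eigenvector of $M(\hat N,\hat\omega)$. So
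\[
\Lambda(\hat N,\hat\omega)=A_mw-\delta-\hat\omega-A_mH .
\]
The expectation of the right-hand side is the limit of the time averages of $\dot m/m$. Finally, $\log h-\log m$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
The solution is positive after a finite time, which we take as the origin. In the second statement, compactness gives $c_0>0$ such that $\lambda_H\ge\ell+c_0\rho$.

Assume (A). After multiplying its components by constants, $(S_H)$ has the form of Lemma~\ref{lem:cycle}, with $n=k+2$ and $a(t)=A_mA_h(1-H)N(t)\prod_i\sigma_i$. Its frozen rate is $\lambda(t)=\lambda_H(\omega(t))$, and $h/x_n$ stays between two positive constants. Both statements follow.

Assume (E). Apply Lemma~\ref{lem:planar} to a sequence realizing the lower limit in~\eqref{eq:growth}. It suffices to show that $\Lambda(\hat N,\hat\omega)\ge\EE[f(\omega)\mid w]$. The map $u\mapsto N_u$ is convex, being the inverse of a decreasing convex function. So $\hat N\ge N_{\hat\omega}$ and
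\[
\Lambda(\hat N,\hat\omega)\ge\lambda_H(\hat\omega)\ge\ell(\hat\omega)=\EE[\ell(\omega)\mid w].
\]
This is the first statement. For the second, we distinguish two cases.
\begin{itemize}
\item If $g$ is affine, then $\lambda_H$ is concave by Lemma~\ref{lem:logistic}. Hence
\[
\lambda_H(\hat\omega)\ge\EE[\lambda_H(\omega)\mid w]\ge\EE[(\ell+c_0\rho)(\omega)\mid w].
\]
\item If $g''>0$, then $N_u$ is strongly convex. As $\partial\Lambda/\partial N$ is bounded below by a positive constant, there is $c_1>0$ such that
\[
\Lambda(\hat N,\hat\omega)\ge\lambda_H(\hat\omega)+c_1\EE[(\omega-\hat\omega)^2\mid w].
\]
Where $\dist(\hat\omega,Z)\ge\eta/2$, the gap $\lambda_H(\hat\omega)-\ell(\hat\omega)$ exceeds a positive constant, while $\rho\le\ub$. Elsewhere, $\rho(\omega)\le4\ub\,(\omega-\hat\omega)^2/\eta^2$. In both situations the required inequality holds with a small enough $c$.\qedhere
\end{itemize}
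\end{proof}

\subsection{Bounds that hold for every cap}\label{sec:any}

\begin{proposition}\label{prop:bounds}
For $0<H<h^*$,
\[
d_H\le\DD(H)\le\min(u_H,d_0),\qquad\text{and}\qquad d_0-d_H=O(H).
\]
If $d_0<u_0$, then for every large $T$ there is a $T$-periodic control, made of two constant phases, whose mean dose is $d_0+O(1/T)$. For any cap, it is viable from all states in which $X$ is small enough.
\end{proposition}

\begin{proof}
Take a viable trajectory. It is a bounded supersolution of~$(S_H)$, so the solution of $(S_H)$ with the same initial data is bounded. Apply~\eqref{eq:growth} with the line~\eqref{eq:line}. We get $\liminf T^{-1}\int_0^T\omega\ge d_H$, hence $\langle u\rangle\ge d_H$ by~\eqref{eq:omega}.

Next, let $\ell(u)=-\theta(u-d_0)$ be the line~\eqref{eq:line} for $H=0$. We have $\lambda_H\ge\lambda_0-CH\ge\ell-CH$, hence $\check\lambda_H\ge\ell-CH$. Evaluating at $d_H$ gives $d_0-d_H\le CH/\theta$.

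We know that $\DD(H)\le u_H<u_0$, so it remains to treat the case $d_0<u_0$. Then $\check\lambda_0(d_0)<\lambda_0(d_0)$, and $\ell$ touches $\lambda_0$ at two rates $u'<d_0<u''$.

Consider a phase that starts at time $0$ with a constant rate $u\in\{u',u''\}$. By~\eqref{eq:omega}, $\epsilon(t)=|N(t)-N_u|$ decays exponentially, uniformly in $N(0)$. Let $e^{\ell(u)t}\xi$ be the positive exponential solution of $(S_0)$ for $N\equiv N_u$. For a large constant $K$, the function
\[
\xi\exp\Big(\ell(u)\,t+K\int_0^{\max(t,0)}\epsilon\Big)
\]
is a supersolution of $(S_0)$ for the actual~$N$. So a phase of length $t$ multiplies the supremum norm of the history of $X$ by at most $Ce^{\ell(u)t}$, where $C\ge1$ is a constant.

For large $T$, choose positive durations $T'+T''=T$ with
\[
\ell(u')T'+\ell(u'')T''=-2\log C .
\]
The norm does not increase over a period. Hence $h$ is bounded by a multiple of the initial norm, and the cap holds if that norm is small. The mean dose is $d_0+2\log C/(\theta T)$.
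\end{proof}

\subsection{When the cap is low}\label{sec:low}

Near the cap, saturation slows the infection, and a control could try to profit from this by returning there often. We show that each return costs more than it saves.

\begin{proposition}\label{prop:low}
If $d_0<u_0$, there is $H_0>0$ such that, for $0<H<H_0$,
\[
\DD(H)=d_0<u_H .
\]
For these caps, no viable periodic control has mean dose~$d_0$.
\end{proposition}

Let $\ell(u)=-\theta(u-d_0)$ be the line~\eqref{eq:line} for $H=0$, and let $Z$ be its contact set with~$\lambda_0$. Since $\ell(u_0)<0=\lambda_0(u_0)$, we have $u_0\notin Z$. Fix $\eta>0$ such that $\dist(u_0,Z)\ge3\eta$ and $u^\pm=u_0\pm\eta\in(0,\ub)$. Define $\rho$ as in Proposition~\ref{prop:growth}, and fix $H_1>0$ such that $\lambda_{H_1}(u^-)>0$.

\begin{lemma}\label{lem:exposure}
There is a constant $C_1$ such that every trajectory that is viable for a cap $H\le H_1$ satisfies
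\[
\int_0^Th\,dt\le C_1H\int_0^T\rho(\omega)\,dt+O(1)\qquad\text{as }T\to\infty .
\]
\end{lemma}

\begin{proof}
The constants $C$ and $c$ below do not depend on $H$ or on the trajectory. After a finite time, all components of $X$ are at most $CH$. We discard this initial period and cut time into unit intervals.

Call an interval \emph{critical} if $\omega$ meets $[u^-,u^+]$ during it. At such a moment $\rho(\omega)\ge\eta$. As $\omega$ is uniformly Lipschitz, the integral of $\rho(\omega)$ over a critical interval is at least $c>0$. So the number of critical intervals in $[0,T]$ is at most $c^{-1}\int_0^T\rho(\omega)$. Each of them contributes at most $H$ to $\int h$.

The other intervals form maximal runs, whose number exceeds that of the critical intervals by at most one. It suffices to show that $\int h\le CH$ over each run $[t_1,t_2]$. By continuity, there are two cases.
\begin{itemize}
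\item We have $\omega>u^+$ throughout the run. Then $X$ is a subsolution of $(S_0)$ with $N\equiv N_{u^+}$. So $h(t)\le CHe^{\lambda_0(u^+)(t-t_1)}$, where $\lambda_0(u^+)<0$.
\item We have $\omega<u^-$ throughout the run. Then $X$ is a supersolution of $(S_{H_1})$ with $N\equiv N_{u^-}$. Use Lemma~\ref{lem:harnack}(i), then compare with the exponential solution. For $t_1\le t\le t_2-2\tau-1$, this gives
\[
H\ge h(t_2)\ge c\,h(t)\,e^{\lambda_{H_1}(u^-)(t_2-t)} .
\]
On the rest of the run, we use $h\le H$.
\end{itemize}
In both cases the integral over the run is at most $CH$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Take a trajectory that is viable for a cap $H\le H_1$, and put
\[
Q(t)=\int_0^t\big(A_mh(s)+A_hv_k(s-\tau)\big)\,ds ,
\]
with $Q=0$ for $t<0$. The saturation terms in~\eqref{eq:model} are at most $\dot Q\,m$ and $\dot Q\,h$. As $Q$ is nondecreasing, $e^{Q}X$ is a supersolution of $(S_0)$. Hence the solution of $(S_0)$ with the same initial data is at most $e^{Q(t)}$.

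Integrating the equations for $m$ and the $v_i$ gives $\int_0^Tv_k\le C\int_0^Th+O(1)$. By Lemma~\ref{lem:exposure}, there is a constant $C_2$, independent of $H$ and of the trajectory, such that
\[
Q(T)\le C_2H\int_0^T\rho(\omega)\,dt+O(1).
\]
The function $\lambda_0$ is not convex, since $d_0<u_0$. The second part of Proposition~\ref{prop:growth} therefore yields
\begin{equation}\label{eq:final}
\theta\int_0^T(\omega-d_0)\,dt\ \ge\ (c-C_2H)\int_0^T\rho(\omega)\,dt-o(T).
\end{equation}
Choose $H_0<\min(H_1,c/C_2)$ so small that $u_{H_0}>d_0$. For $H<H_0$, \eqref{eq:final} and~\eqref{eq:omega} give $\langle u\rangle\ge d_0$. With Proposition~\ref{prop:bounds}, we conclude that $\DD(H)=d_0<u_H$.

Finally, suppose that a viable control is periodic with mean~$d_0$. The period map of~\eqref{eq:N} is an increasing map of a compact interval, so $\omega$ approaches a periodic function $\omega_\infty$. By~\eqref{eq:final}, $\rho(\omega_\infty)\equiv0$, hence $|\omega_\infty-u_0|\ge2\eta$ at all times. So either $\omega>u^+$ eventually, which contradicts $\langle u\rangle=d_0$, or $\omega<u^-$ eventually, and then $h$ exceeds the cap.
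\end{proof}

\subsection{Epidemiological interpretation}

The next theorem collects our results and describes the viability kernel.

\begin{theorem}\label{th:main}
Assume (A) or (E), together with~\eqref{eq:standing}, and let $0<H<h^*$.
\begin{enumerate}
\item We have $d_H\le\DD(H)\le\min(u_H,d_0)$, and $d_0-d_H=O(H)$.
\item If $d_H=u_H$, in particular if $\lambda_H$ is convex, then the constant rate $u_H$ is optimal among all controls.
\item If $d_0<u_0$, then for all low enough caps $\DD(H)=d_0<u_H$. This value is approached by periodic controls and attained by none of them.
\item If $U<\DD(H)$, the kernel $\VV(H,U)$ is empty. If $U>\DD(H)$, it is the set of infected states from which the constant rate $\ub$ is viable.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the last sentence remains to be proved. If some control is viable from a state, so is $\ub$, by monotonicity.

Conversely, suppose that $\ub$ is viable from a given state. We may assume $U<\ub$, for otherwise $\ub$ itself meets the budget. Choose a viable trajectory $(N^*,X^*)$ whose control $u^*$ has mean dose at most~$U$. By~\eqref{eq:omega}, $N^*$ is not eventually equal to $N_{\min}$. So there is $t_1$ such that $N^*(t_1)>N_{\min}$ and $X^*$ is positive on $[t_1-\tau,t_1]$.

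Under $\ub$, the given state tends to $(N_{\min},0)$, because $\lambda_0(\ub)<0$. At some time it therefore lies below the state of $(N^*,X^*)$ at time~$t_1$. From then on, apply $u^*(t_1+\cdot)$. The cap holds by monotonicity, and the mean dose is that of~$u^*$.
\end{proof}

Under regulation through deaths, the dividing line is the Gompertz law $g(N)=-r\log N$.

\begin{corollary}\label{cor:A}
Assume (A), and fix $g$ and $\ub$.
\begin{enumerate}
\item Constant fumigation is optimal for all caps, all incubation periods and all parameters satisfying~\eqref{eq:standing} if and only if $g$ is a convex function of $\log N$.
\item If $g$ is concave, for instance logistic, then for all parameters satisfying~\eqref{eq:standing} and all low enough caps,
\begin{equation}\label{eq:chord}
\DD(H)=\ub\,\frac{\lambda_0(0)}{\lambda_0(0)-\lambda_0(\ub)}<u_H .
\end{equation}
\end{enumerate}
\end{corollary}

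\begin{proof}
Let $P(\lambda)$ be the left-hand side of~\eqref{eq:char}; under (A) it does not depend on~$u$. To the right of its largest zero, $P$ is increasing, strictly convex and log-concave.

The function $g$ is convex in $\log N$ exactly when $\log N_u$ is convex in~$u$. In that case $\lambda_H=(\log P)^{-1}(\log N_u+\text{const})$ is convex, and Theorem~\ref{th:main} applies.

Otherwise, there are rates $u'$ and $u''$, and a combination $\tilde u=pu'+(1-p)u''$ with $0<p<1$, such that
\[
p\log N_{u'}+(1-p)\log N_{u''}<\log N_{\tilde u}.
\]
Take $k=0$ and choose $A_h$ so that $u_0=\tilde u$; then~\eqref{eq:standing} holds. As $\tau\to\infty$, equation~\eqref{eq:char} gives $\tau\lambda_0(u)\to\log(N_u/N_{\tilde u})$. For large~$\tau$, we thus have $\check\lambda_0(u_0)<0$, that is, $d_0<u_0$. Constant fumigation is then not optimal for low caps.

If $g$ is concave, so is $N_u$, and $\lambda_0=P^{-1}(\text{const}\cdot N_u)$ is strictly concave. Its envelope is the chord, whose zero is given by~\eqref{eq:chord}.
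\end{proof}

For example, take $g=r(1-N)$, $\beta=\gamma$ and no incubation, and put $R_0=A_mA_h/\gamma^2$. Then $\lambda_0(u)=\gamma(\sqrt{R_0N_u}-1)$. The stationary threshold is $u_0=r(1-1/R_0)$, whereas $d_0\to r(1-1/\sqrt{R_0})$ as $\ub\uparrow r$. For $R_0=4$, this saves one third of the insecticide.

Under logistic emergence, the criterion compares three rates.

\begin{corollary}\label{cor:E}
Assume (E) with $g(N)=r(1-N)$, and~\eqref{eq:standing}. Constant fumigation is optimal for all caps if and only if
\[
r\ge\gamma+\lambda_0(0).
\]
Otherwise, \eqref{eq:chord} holds for all low enough caps, and constant fumigation remains optimal for the caps that satisfy~\eqref{eq:logistic}.
\end{corollary}

\begin{proof}
If~\eqref{eq:logistic} holds for $H=0$, it holds for every~$H$. For $H=0$, it reads $(s+\gamma)(s+\delta)\ge A_mA_h$ with $s=r-\gamma$. As $s+\gamma>0$, this is equivalent to $s\ge\lambda_0(0)$. We conclude with Lemma~\ref{lem:logistic} and Theorem~\ref{th:main}.
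\end{proof}

Thus, in this model, steady fumigation is best against mosquitoes that rebound quickly. A closed population, as in~\cite{DS}, is the extreme case $r=\infty$. Against mosquitoes that rebound slowly, and for a low cap, it is cheaper to suppress them at the maximal rate and then to pause.

\subsection{Viable controls}

When $d_H=u_H$, an optimal policy applies $\ub$ until the state lies below the equilibrium with $h=H$, and then applies the constant rate~$u_H$.

When $d_0<u_0$ and the cap is low, a nearly optimal policy applies $\ub$ until the infection is small, and then alternates the two contact rates $u'$ and $u''$ of \S\ref{sec:any}. In the cases covered by~\eqref{eq:chord}, these rates are $0$ and~$\ub$, and fumigation takes up a fraction of the time close to $\lambda_0(0)/(\lambda_0(0)-\lambda_0(\ub))$. With period~$T$, the excess over the least dose is $O(1/T)$. The periodic part of the policy is open loop and needs no measurement of infected mosquitoes.

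\section{Conclusion}

Once the mosquito density responds to fumigation, time-dependent controls can keep an infection cap with strictly less insecticide than any constant control. Under hypotheses (A) or (E), we have identified the least dose for all low enough caps when $d_0<u_0$, and for every cap at which $d_H=u_H$. In both cases it is the zero of the convex envelope of an explicit growth rate.

These results have limits. The threshold $H_0$ is not explicit, and outside the two cases above we only have the bounds of Theorem~\ref{th:main}. We do not treat regulation through emergence together with incubation, nor human immunity or imported cases. Finally, long cycles take the prevalence to very low levels, where a deterministic model ceases to be reliable.

\appendix
\section{Appendix}

\subsection{Comparison estimates}\label{app:comp}

We use the comparison principle for cooperative delay equations~\cite[Chapter~5]{Smith}. Suppose that each component of a locally Lipschitz right-hand side is nondecreasing in the other components and in all delayed values. Then a subsolution and a supersolution with ordered initial histories remain ordered. The following estimates are standard consequences of the cyclic structure.

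\begin{lemma}\label{lem:harnack}
Consider the system
\[
\dot x_1=a_1(t)x_n(t-\tau)-\kappa_1(t)x_1,\qquad \dot x_j=a_j(t)x_{j-1}-\kappa_j(t)x_j\quad(2\le j\le n),
\]
whose coefficients are continuous with values in a fixed compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that every nonnegative supersolution satisfies $x_j(s)\ge c\,x_i(t)$ for all $i,j$, all $t\ge0$ and all $s\in[t+\tau+1,t+2\tau+1]$.
\item[(ii)] For every nonnegative solution with $x(0)\ne0$, the ratios $x_i(s)/x_j(t)$, with $|s-t|\le\tau$, stay between two positive constants for large~$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\dot x_j\ge-Cx_j$, each component keeps a fixed fraction of its value over any bounded interval. By variation of constants, a lower bound on one component passes to the next in time $1/n$, with an extra time $\tau$ from $x_n$ to~$x_1$. Going at most once around the cycle proves (i).

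Let $Y(t)$ be the maximum of all components over $[t-\tau,t]$. Gronwall's inequality gives $Y(t+s)\le e^{Cs}Y(t)$ for $s\ge0$. By (i), for large $t$,
\[
x_j(t)\ge c\,Y(t-\tau-1)\ge c\,e^{-C(\tau+1)}Y(t).
\]
These two inequalities prove (ii).
\end{proof}

\subsection{Illustration with the Cali estimates}

The fit in~\cite{DS} to the 2013 dengue outbreak in Cali gives $A_m\approx0.0516$, $A_h\approx0.0797$, $\delta\approx0.0333$ and $\gamma=0.1$ per day. Hence $\lambda_0(0)\approx0.0056$ per day. By Corollary~\ref{cor:E}, under logistic emergence, constant fumigation is optimal for all caps exactly when $r$ is at least about $0.106$ per day.

The rate $r$ is not estimated in~\cite{DS}. For the illustrative value $r=0.05$, we find $u_0\approx0.0043$ per day, while $d_0$ tends to about $0.0032$ per day as $\ub\uparrow r$. The saving for low caps is then close to one quarter.

\begin{thebibliography}{99}
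\bibitem{Aubin} J.-P. Aubin. \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{Bacaer} N. Baca\"er. Approximation of the basic reproduction number $R_0$ for vector-borne diseases with a periodic vector population. \emph{Bull. Math. Biol.} 69 (2007), 1067--1091.
\bibitem{BGV} E. Barrios, P. Gajardo and O. Vasilieva. Sustainable thresholds for cooperative epidemiological models. \emph{Math. Biosci.} 302 (2018), 9--18.
\bibitem{BCV} F. Blanchini, P. Colaneri and M. E. Valcher. Co-positive Lyapunov functions for the stabilization of positive switched systems. \emph{IEEE Trans. Automat. Control} 57 (2012), 3038--3050.
\bibitem{CCH} N. Chitnis, J. M. Cushing and J. M. Hyman. Bifurcation analysis of a mathematical model for malaria transmission. \emph{SIAM J. Appl. Math.} 67 (2006), 24--45.
\bibitem{Cumani} A. Cumani. On the canonical representation of homogeneous Markov processes modelling failure-time distributions. \emph{Microelectron. Reliab.} 22 (1982), 583--602.
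\bibitem{DS} M. De Lara and L. S. Sep\'ulveda Salcedo. Viable control of an epidemiological model. \emph{Math. Biosci.} 280 (2016), 24--37. arXiv:1510.01055.
\bibitem{EALS} W. Esterhuizen, T. Aschenbruck, J. L\'evine and S. Streif. Maintaining hard infection caps in epidemics via the theory of barriers. arXiv:2003.10362.
\bibitem{HSV} V. Hutson, W. Shen and G. T. Vickers. Estimates for the principal spectrum point for certain time-dependent parabolic operators. \emph{Proc. Amer. Math. Soc.} 129 (2001), 1669--1679.
\bibitem{Katriel} G. Katriel. Dispersal-induced growth in a time-periodic environment. \emph{J. Math. Biol.} 85 (2022).
\bibitem{MSS} P. Monmarch\'e, S. J. Schreiber and \'E. Strickler. Impacts of tempo and mode of environmental fluctuations on population growth: slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments. arXiv:2408.11179.
\bibitem{PD} S. Patel and P. De Leenheer. On the spectral radius properties of a key matrix in periodic impulse control. arXiv:2310.07616.
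\bibitem{Rodrigues} H. S. Rodrigues. Optimal control and numerical optimization applied to epidemiological models. arXiv:1401.7390.
\bibitem{SD} L. S. Sep\'ulveda Salcedo and M. De Lara. Robust viability analysis of a controlled epidemiological model. arXiv:1708.08287.
\bibitem{Smith} H. L. Smith. \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem{ZCR} L. Zino, A. Casu and A. Rizzo. A human-vector susceptible-infected-susceptible model for analyzing and controlling the spread of vector-borne diseases. arXiv:2510.14787.
\end{thebibliography}

\end{document}
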